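# Sharp Depth and Order Dependence in the Stability of Convolutional Learning on Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a simplicial complex convolutional neural network (SCCNN) can amplify a perturbation of its domain and carry it across simplex orders. On a complex of order $K$ with projections of norm $r$, the stability theorem of Yang & Isufi (2023) allows a gain of $1+2r\cos(\pi/(K+2))$ per layer. Using the Hodge decomposition, we lower this gain to $1+r$, an improvement exponential in depth for every $K\ge2$. The resulting bound holds for perturbations of any size and is attained on every weighted complex. We then find the rate at which a perturbation crosses orders, as an explicit function of the slopes of the nonlinearity. Finally, we construct networks that attain this rate at every depth, up to a factor polynomial in the number of orders crossed.

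## 1. Introduction

Simplicial complexes (SCs) carry data on nodes, edges, triangles and larger groups of nodes. An SCCNN filters these data within each order and exchanges them between adjacent orders. Since simplex weights are usually estimated, one wants to know how an error on the triangles, say, affects the output on the nodes.

The main stability result is Theorem 6.7 of Yang & Isufi (2023). To first order in the perturbation, it bounds the output errors of an $L$-layer network by the entries of

$$
C_\sigma^L\sum_{l=1}^L\widehat{\mathbf Z}^{\,l-1}\mathbf T\mathbf Z^{L-l}\boldsymbol\beta. \tag{1}
$$

Here $C_\sigma$ is the Lipschitz constant of the nonlinearity, $\boldsymbol\beta$ lists the input norms, and $\mathbf T$ measures the error created in one layer. The tridiagonal matrix $\mathbf Z$ and its perturbed version $\widehat{\mathbf Z}$ describe propagation.

The matrix $\mathbf Z$ lets the whole signal of one order move both up and down. The Hodge decomposition forbids this, because only the gradient component can move down and only the curl component can move up. The difficulty in using this fact is that the nonlinearity mixes the components after every layer. We account for this mixing and obtain the following.

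1) *Propagation analysis:* we bound the transfer across $m$ orders in $n$ layers by an explicit function $\gamma_n(m)$ (Theorem 4.2).

2) *Stability analysis:* we replace the powers of $\mathbf Z$ in (1) by matrices that are never larger, and are exponentially smaller in depth when $K\ge2$. No higher-order terms are discarded (Theorem 5.5).

3) *Optimality:* the bound on the total error is attained exactly on every weighted SC (Theorem 6.1). The function $\gamma_n(m)$ is optimal up to a polynomial in $m$, uniformly in $n$ (Theorem 6.2).

These results concern the propagation factors in (1). We do not improve the single-filter estimates inside $\mathbf T$, and any such estimate can be inserted into our bounds.

## 2. Background

**Weighted Simplicial Complex.** Consider a finite oriented SC of order $K\ge1$, with $N_k$ simplices of order $k$. Its incidence matrices satisfy $\mathbf B_k\mathbf B_{k+1}=\mathbf 0$. Given positive diagonal weight matrices $\mathbf M_k$, put

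$$
\bar{\mathbf B}_k=\mathbf M_{k-1}^{-1/2}\mathbf B_k\mathbf M_k^{1/2},\qquad
\mathbf L_{k,\mathrm d}=\bar{\mathbf B}_k^\top\bar{\mathbf B}_k,\qquad
\mathbf L_{k,\mathrm u}=\bar{\mathbf B}_{k+1}\bar{\mathbf B}_{k+1}^\top,
$$

with $\bar{\mathbf B}_0=\bar{\mathbf B}_{K+1}=\mathbf 0$. The last two matrices are the symmetric lower and upper Laplacians (Horak & Jost, 2013).

**Simplicial Signals.** A signal $\mathbf x=(\mathbf x_0,\dots,\mathbf x_K)$ has blocks $\mathbf x_k\in\mathbb R^{N_k}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf x^{\mathcal V}$ for the orthogonal projection of $\mathbf x$ onto a subspace $\mathcal V$.

**Lower and Upper Spaces.** For $0<k<K$, let $\mathcal D_k=\operatorname{im}\bar{\mathbf B}_k^\top$ be the gradient space. Its orthogonal complement $\mathcal U_k=\ker\bar{\mathbf B}_k$ is the sum of the curl and harmonic spaces. At the two ends, set $\mathcal U_0=\mathbb R^{N_0}$, $\mathcal D_K=\mathbb R^{N_K}$ and $\mathcal D_0=\mathcal U_K=\{\mathbf 0\}$. Both Laplacians of order $k$ leave $\mathcal D_k$ and $\mathcal U_k$ invariant.

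## 3. SCCNNs

Layer $l$ of an SCCNN computes

$$
\mathbf x_k^l=\sigma\big(\mathbf H_{k,\mathrm d}^l\mathbf R_{k,\mathrm d}\mathbf x_{k-1}^{l-1}+\mathbf H_k^l\mathbf x_k^{l-1}+\mathbf H_{k,\mathrm u}^l\mathbf R_{k,\mathrm u}\mathbf x_{k+1}^{l-1}\big),
$$

where $\sigma$ acts entrywise and terms of nonexistent orders are omitted. The matrices $\mathbf H$ are simplicial convolutional filters (SCFs), that is, polynomials in $\mathbf L_{k,\mathrm d}$ and $\mathbf L_{k,\mathrm u}$.

The projections are $\mathbf R_{k,\mathrm d}=\bar{\mathbf B}_k^\top$ and $\mathbf R_{k,\mathrm u}=\bar{\mathbf B}_{k+1}$. Remark 5.6 covers other choices. Since $\bar{\mathbf B}_k\bar{\mathbf B}_{k+1}=\mathbf 0$, we have

$$
\mathbf R_{k,\mathrm d}\mathcal D_{k-1}=\{\mathbf 0\},\quad \operatorname{im}\mathbf R_{k,\mathrm d}\subseteq\mathcal D_k,\quad
\mathbf R_{k,\mathrm u}\mathcal U_{k+1}=\{\mathbf 0\},\quad \operatorname{im}\mathbf R_{k,\mathrm u}\subseteq\mathcal U_k. \tag{2}
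$$

Stacking the orders gives $\mathbf x^l=\sigma(\mathbf A^l\mathbf x^{l-1})$ with a block tridiagonal *layer matrix* $\mathbf A^l$. Superscripts on $\mathbf x,\mathbf H,\mathbf A,\mathbf D,\mathbf F$ are layer indices.

### 3.1. Related Works

**Stability on Graphs and SCs.** Yang & Isufi (2023) obtained (1) by extending the graph analysis of Gama et al. (2020); Yang et al. (2025) is the journal version of their work. Einizade et al. (2025) bound the effect of additive incidence errors on one continuous filtering operation. Jebali et al. (2026) treat recurrent simplicial models in terms of a Lipschitz constant of the one-step map. Taha et al. (2025) bound the sensitivity of topological message passing to its inputs. We know of no earlier sharp propagation rate for SCCNNs.

**Hodge and Dirac Decompositions.** The splitting in Proposition 4.1 is a form of the Dirac decomposition (Calmon et al., 2023), which Battiloro et al. (2023) used to design networks. Yang & Isufi (2023) observed that the nonlinearity spills information between Hodge components, and Liao et al. (2026) study this leakage for tanh. We quantify its worst-case effect on stability.

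**Lipschitz Certificates.** Slope restrictions on activations were used by Fazlyab et al. (2019). Combettes & Pesquet (2020) write activations as averages of the identity and a nonexpansive map. Our proof combines this device with exponential weights (Combes & Thomas, 1973) and with diagonal quadratic certificates, as used for positive systems (Tanaka & Langbort, 2011).

## 4. Spectral Analysis

Fix $r>0$. We call a layer matrix *admissible* if its SCFs have norm at most $1$, and its projections satisfy (2) and have norm at most $r$.

**Proposition 4.1 (Pair Decomposition).** *An admissible layer matrix $\mathbf A$ leaves each of the $K$ mutually orthogonal spaces $\mathcal U_{k-1}\oplus\mathcal D_k$ invariant, and $\|\mathbf A\|\le1+r$.*

Appendix A.1 gives the proof. A signal can therefore pass from one pair to the next only through the nonlinearity. To describe this passage, fix a lower slope $\mu\in[-1,1)$ and put

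$$
a=\frac{1+\mu}2,\qquad b=\frac{1-\mu}2,\qquad \kappa=\frac1b.
$$

Define

$$
\rho(s)=a+br\cosh s+\sqrt{(a+br\cosh s)^2-\mu(1-r^2)},\qquad
\gamma_n(m)=\inf_{s\ge0}\rho(s)^ne^{-sm}. \tag{3}
$$

A trace and determinant computation shows that $\rho(s)$ is the Perron eigenvalue of the positive matrix $\mathsf G(s)\mathsf D$, where

$$
\mathsf G(s)=\begin{pmatrix}1&re^{-s}\\re^s&1\end{pmatrix},\qquad
\mathsf D=\begin{pmatrix}a&b\\b&a\end{pmatrix}.
$$

The function $\rho$ is even. On $[0,\infty)$ it increases continuously and strictly from $\rho(0)=1+r$ to infinity.

**Theorem 4.2 (Propagation).** *Let $\mathbf A^1,\dots,\mathbf A^n$ be admissible, and let $\mathbf D^0,\dots,\mathbf D^n$ be diagonal with entries in $[\mu,1]$. Let each $\mathbf F^l$ be block tridiagonal, and suppose that the matrix of its block norms has norm at most $\tau$. Put*

$$
\boldsymbol\Phi=\mathbf D^n(\mathbf A^n+\mathbf F^n)\mathbf D^{n-1}\cdots\mathbf D^1(\mathbf A^1+\mathbf F^1)\mathbf D^0.
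$$

*If $\mathbf x_j=\mathbf 0$ whenever $|j-k|<m$, then for every $s\ge0$,*

$$
\|[\boldsymbol\Phi\mathbf x]_k\|\le\kappa\,\big(\rho(s)+\kappa\tau e^s\big)^ne^{-sm}\|\mathbf x\|.
$$

Appendix A.2 gives the proof. For $\tau=0$, optimizing over $s$ yields the bound $\kappa\gamma_n(m)\|\mathbf x\|$.

## 5. Stability Analysis

We use the perturbation model of Yang & Isufi (2023).

**Definition 5.1 (Relative Perturbation).** In a relatively perturbed SC, each projection $\mathbf R$ becomes $\mathbf R+\mathbf J\mathbf R$, and each lower or upper Laplacian $\mathbf L$ becomes $\mathbf L+\mathbf E\mathbf L+\mathbf L\mathbf E$. Every operator has its own $\mathbf J$ or $\mathbf E$. Keeping the filter coefficients and the input $\mathbf x^0$ gives layer matrices $\widehat{\mathbf A}^l$ and outputs $\hat{\mathbf x}^l$. A *deviation matrix* is a nonnegative tridiagonal matrix $\mathbf T$ such that

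$$
\|[\widehat{\mathbf A}^l-\mathbf A^l]_{kj}\|\le[\mathbf T]_{kj}\qquad\text{for all }l,k,j.
$$

We write $\tau=\|\mathbf T\|$.

For integral Lipschitz SCFs, Yang & Isufi (2023, App. E.3) show that the matrix $\mathbf T$ in (1) is a deviation matrix up to second-order terms, which they drop. Our proofs apply to any deviation matrix.

**Assumption 5.2.** All frequency responses are bounded by one, so the unperturbed SCFs have norm at most one.

**Assumption 5.3.** We have $\|\mathbf R_{k,\mathrm d}\|\le r_{k,\mathrm d}\le r$, $\|\mathbf R_{k,\mathrm u}\|\le r_{k,\mathrm u}\le r$ and $\|\mathbf x_k^0\|\le\beta_k$.

**Assumption 5.4.** We have $\sigma(0)=0$, and all difference quotients of $\sigma$ lie in $[\mu C_\sigma,C_\sigma]$.

The case $\mu=-1$ is the Lipschitz assumption behind (1), whose proof also uses $\sigma(0)=0$. ReLU and tanh allow $\mu=0$. As in (1), $\mathbf Z$ is the tridiagonal matrix whose row $k$ has entries $r_{k,\mathrm d},1,r_{k,\mathrm u}$.

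**Theorem 5.5 (Stability).** *Let Assumptions 5.2–5.4 hold. Define $\hat\gamma_n$ as in (3), with $\rho(s)+\kappa\tau e^s$ in place of $\rho(s)$.*

*(i) The total error satisfies*

$$
\|\hat{\mathbf x}^L-\mathbf x^L\|\le C_\sigma^L\big[(1+r+\tau)^L-(1+r)^L\big]\|\mathbf x^0\|. \tag{4}
$$

*(ii) For every order $k$, we have $\|\hat{\mathbf x}_k^L-\mathbf x_k^L\|\le[\mathbf d]_k$, where*

$$
\mathbf d=C_\sigma^L\sum_{l=1}^L\widehat{\boldsymbol\Gamma}_{l-1}\mathbf T\,\boldsymbol\Gamma_{L-l}\,\boldsymbol\beta, \tag{5}
$$

$$
[\boldsymbol\Gamma_n]_{kj}=\min\{[\mathbf Z^n]_{kj},\ \kappa\gamma_n(|k-j|)\},\qquad
[\widehat{\boldsymbol\Gamma}_n]_{kj}=\min\{[(\mathbf Z+\mathbf T)^n]_{kj},\ \kappa\hat\gamma_n(|k-j|)\}.
$$

*(iii) If row $j$ of $\mathbf T$ vanishes whenever $|j-k|<m$, then*

$$
\|\hat{\mathbf x}_k^L-\mathbf x_k^L\|\le\kappa\,C_\sigma^L\,\tau L\,\hat\gamma_{L-1}(m)\,\|\mathbf x^0\|. \tag{6}
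$$

Appendix B gives the proof. As $\mathbf T\to\mathbf 0$, we have $\hat\gamma_n\to\gamma_n$ and $\widehat{\boldsymbol\Gamma}_n\to\boldsymbol\Gamma_n\le\mathbf Z^n$ entrywise. Thus (5) is never worse than (1) to first order. It improves (1) in two ways.

First, it lowers the growth rate in depth. Take $r_{k,\mathrm d}=r_{k-1,\mathrm u}=r_k:=\|\bar{\mathbf B}_k\|$ and $r=\max_kr_k$. By the Perron–Frobenius theorem, every entry of $\mathbf Z^n$ grows like $\|\mathbf Z\|^n$. For $K\ge2$, the $3\times3$ principal submatrices give

$$
\|\mathbf Z\|\ge1+\max_k\sqrt{r_k^2+r_{k+1}^2}>1+r,
$$

whereas $\gamma_n(m)\le(1+r)^n$. For example, let $K=2$, $r_1=r_2=1$ and $C_\sigma=1/2$. Then (1) grows like $L\,((1+\sqrt2)/2)^L$, while the first-order term of (4) is $L\tau\|\mathbf x^0\|/2$.

Second, it shows how the nonlinearity limits the crossing of orders. When all $r_k$ equal $r$, the analogue of $\rho(s)$ for $\mathbf Z$ is $1+2r\cosh s$. For a nondecreasing nonlinearity, (3) gives $1+r\cosh s$, so the coupling is exactly halved (Table 1). In this case $\cosh s\le e^{s^2/2}$ yields

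$$
\gamma_n(m)\le(1+r)^ne^{-m^2/(2n)}.
$$

*Table 1. Propagation bounds for $C_\sigma=1$ and $r_k=r$.*

| Bound | Gain per layer | $\rho(s)$ or its analogue | $n$ orders in $n$ layers |
|---|---|---|---|
| Yang & Isufi (2023) | $1+2r\cos\frac{\pi}{K+2}$ | $1+2r\cosh s$ | $r^n$ |
| Ours, Lipschitz $\sigma$ | $1+r$ | $r\cosh s+\sqrt{1+r^2\sinh^2s}$ | $r^n$ |
| Ours, nondecreasing $\sigma$ | $1+r$ | $1+r\cosh s$ | $2(r/2)^n$ |

**Remark 5.6 (Other Projections).** A common nonsymmetric normalization uses the Laplacians $\mathbf M_k^{1/2}\mathbf L\mathbf M_k^{-1/2}$ and the projections $\mathbf M_k\mathbf B_k^\top\mathbf M_{k-1}^{-1}$ and $\mathbf B_{k+1}$. Its layer matrices are diagonally similar to ours, and this similarity commutes with the diagonal matrices in the proof. Theorem 5.5 therefore holds in the norms $\|\mathbf M_k^{-1/2}\mathbf x_k\|$.

Projections that violate (2) are also covered. Compress $\mathbf R_{k,\mathrm d}$ to a map $\mathcal U_{k-1}\to\mathcal D_k$ and $\mathbf R_{k,\mathrm u}$ to a map $\mathcal D_{k+1}\to\mathcal U_k$. Let $\nu$ be the largest norm of a discarded part. The compressed layers are admissible, and the matrix of block norms of the remainder has norm at most $2\nu$. Apply Theorem 4.2 with $2\nu$ and $2\nu+\tau$ in place of $0$ and $\tau$. This proves Theorem 5.5 with $1+r+2\nu$ and $\rho(s)+2\kappa\nu e^s$ in place of $1+r$ and $\rho(s)$.

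## 6. Optimality

Both lower bounds use an actual change of simplex weights. The *$(j,\epsilon)$-reweighting*, for $1\le j\le K$, multiplies the weights of all simplices of order at least $j$ by $(1+\epsilon)^2$. It multiplies $\bar{\mathbf B}_j$ by $1+\epsilon$ and fixes every other $\bar{\mathbf B}_i$, so it is a relative perturbation.

Suppose that the SCFs are multiples of the identity. Then we may take $[\mathbf T]_{j-1,j}=[\mathbf T]_{j,j-1}=r\epsilon$ and all other entries zero, which gives $\tau=r\epsilon$.

**Theorem 6.1 (Depth).** *On every weighted SC, with $r=\max_k\|\bar{\mathbf B}_k\|$, equality in (4) is attained for all $L\ge1$ and $\tau>0$ by a reweighting, identity SCFs, $\sigma(x)=C_\sigma x$ and a nonzero input.*

**Theorem 6.2 (Crossing Orders).** *Let $r>0$, $\mu\in[-1,1)$ and $\sigma(x)=\max\{x,\mu x\}$. Let $1\le j\le K$, let $k\in\{0,\dots,K\}$ be at distance $m\ge1$ from $\{j-1,j\}$, and let $L>m$. For every sufficiently small $\epsilon>0$, there exist*

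- *an oriented weighted SC of order $K$, with at most $2K$ nodes and all $\|\bar{\mathbf B}_i\|\le r$,*
- *SCFs of the form $c\mathbf I$ with $0<c\le1$, and*
- *an input of norm one,*

*for which the $(j,\epsilon)$-reweighting gives*

$$
\|\hat{\mathbf x}_k^L-\mathbf x_k^L\|\ge\frac{b^3r^2}{23(1+r)^2(m+1)^{7/2}}\;\tau L\,\gamma_{L-1}(m),\qquad\tau=r\epsilon. \tag{7}
$$

Appendix C gives both proofs. For $L\le m$ the error is zero, because the perturbation cannot reach order $k$. Otherwise, for fixed $r$ and $\mu$, (6) and (7) determine the worst first-order error up to a factor $O((m+1)^{7/2})$. This factor is independent of the depth and of the size of the complex. The case $\mu=0$ of (7) is a ReLU network.

We do not close this polynomial gap. Also, (7) concerns the worst input of a given total norm, and we do not claim that (5) is sharp for each individual vector $\boldsymbol\beta$.

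## 7. Conclusion

We showed that Hodge orthogonality limits the amplification of domain perturbations in an SCCNN, even though the nonlinearity mixes the Hodge components. The optimal gain per layer is $C_\sigma(1+r)$ for complexes of every order. The transfer between orders is governed by the function $\rho$, and suitably weighted complete complexes attain this rate. In particular, the normalization $C_\sigma(1+r)\le1$ keeps the first-order error at most linear in depth.

# Supplementary Material

## A. Spectral Analysis

### A.1. Proof of Proposition 4.1

The SCFs preserve the lower and upper spaces. Hence (2) gives, for $\mathbf y=\mathbf A\mathbf x$,

$$
\begin{aligned}
\mathbf y^{\mathcal U_{k-1}}&=\mathbf H_{k-1}\mathbf x^{\mathcal U_{k-1}}+\mathbf H_{k-1,\mathrm u}\mathbf R_{k-1,\mathrm u}\mathbf x^{\mathcal D_k},\\
\mathbf y^{\mathcal D_k}&=\mathbf H_{k,\mathrm d}\mathbf R_{k,\mathrm d}\mathbf x^{\mathcal U_{k-1}}+\mathbf H_k\mathbf x^{\mathcal D_k}.
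\end{aligned}\tag{A.1}
$$

So each pair is invariant, and the norm of $\mathbf A$ on it is at most $\|\mathsf G(0)\|=1+r$. The pairs are orthogonal and span the signal space, which gives $\|\mathbf A\|\le1+r$. ∎

### A.2. Proof of Theorem 4.2

Let $\mathbf W$ multiply the block of order $j$ by $e^{-s|j-k|}$. It commutes with every diagonal matrix. We construct two norms, one for signals before the nonlinearity and one for signals after it.

**Step I: The linear layer.** Fix $1\le j\le K$ and write $\mathcal V_1=\mathcal U_{j-1}$ and $\mathcal V_2=\mathcal D_j$. Let $\mathsf G=\mathsf G(s)$ if $j\le k$, and $\mathsf G=\mathsf G(-s)$ otherwise. For admissible $\mathbf A$ and $\mathbf y=\mathbf W\mathbf A\mathbf W^{-1}\mathbf x$, (A.1) gives

$$
\|\mathbf y^{\mathcal V_i}\|\le\sum_{t=1}^2\mathsf G_{it}\|\mathbf x^{\mathcal V_t}\|.
$$

Let $\pi$ be a positive Perron vector of $\mathsf G\mathsf D$, and let $\xi=\mathsf D\pi$. Then $\mathsf G\xi=\rho\pi$ with $\rho=\rho(s)$. Write $i'=3-i$. Since $\mathsf G_{it}=\mathsf G_{t'i'}$, we also have $\sum_i\xi_{i'}\mathsf G_{it}=\rho\pi_{t'}$. Define

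$$
\theta_i=\frac{\pi_{i'}}{\pi_i},\qquad
p_i=\frac{\xi_{i'}}{\pi_i}=b+a\theta_i,\qquad
q_i=\frac{\pi_{i'}}{\xi_i}=\frac1{b+a/\theta_i}.
$$

By the Cauchy–Schwarz inequality,

$$
\|\mathbf y^{\mathcal V_i}\|^2\le\rho\pi_i\sum_t\mathsf G_{it}\frac{\|\mathbf x^{\mathcal V_t}\|^2}{\xi_t}.
$$

Multiplying by $p_i$ and summing over $i$ gives

$$
\sum_ip_i\|\mathbf y^{\mathcal V_i}\|^2\le\rho^2\sum_tq_t\|\mathbf x^{\mathcal V_t}\|^2.
$$

Repeating this for every $j$ assigns numbers $\theta_{\mathcal V},p_{\mathcal V},q_{\mathcal V}$ to all $2K$ subspaces. Put $\|\mathbf x\|_p^2=\sum_{\mathcal V}p_{\mathcal V}\|\mathbf x^{\mathcal V}\|^2$, and define $\|\cdot\|_q$ in the same way. These norms do not depend on $\mathbf A$, and

$$
\|\mathbf W\mathbf A\mathbf W^{-1}\mathbf x\|_p\le\rho\|\mathbf x\|_q. \tag{A.2}
$$

**Step II: The nonlinearity.** A diagonal matrix with entries in $[\mu,1]$ has the form $\mathbf D=a\mathbf I+b\mathbf S$ with $\|\mathbf S\|\le1$. For each $\mathcal V$, the triangle and Cauchy–Schwarz inequalities give

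$$
\|(\mathbf D\mathbf y)^{\mathcal V}\|^2\le\Big(\frac a{\theta_{\mathcal V}}+b\Big)\Big(a\theta_{\mathcal V}\|\mathbf y^{\mathcal V}\|^2+b\|(\mathbf S\mathbf y)^{\mathcal V}\|^2\Big).
$$

The first factor is $1/q_{\mathcal V}$. Multiply by $q_{\mathcal V}$, sum over $\mathcal V$, and use $\|\mathbf S\mathbf y\|\le\|\mathbf y\|$:

$$
\|\mathbf D\mathbf y\|_q^2\le\sum_{\mathcal V}a\theta_{\mathcal V}\|\mathbf y^{\mathcal V}\|^2+b\|\mathbf y\|^2=\|\mathbf y\|_p^2. \tag{A.3}
$$

**Step III: Products.** Since $p_{\mathcal V}\ge b$ and $q_{\mathcal V}\le1/b$, we have $\|\mathbf y\|\le\sqrt\kappa\|\mathbf y\|_p$ and $\|\mathbf x\|_q\le\sqrt\kappa\|\mathbf x\|$.

Suppose first that all $\mathbf F^l$ vanish. Bound the two outer diagonal factors by one in the Euclidean norm, and apply (A.2) and (A.3) alternately to the others. This gives

$$
\|\mathbf W\boldsymbol\Phi\mathbf W^{-1}\|\le\kappa\rho^n. \tag{A.4}
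$$

The bound also holds for $n=0$, because $\kappa\ge1$.

In general, conjugation by $\mathbf W$ multiplies each block of $\mathbf F^l$ by at most $e^s$. The norm of a block matrix is at most the norm of its matrix of block norms, so $\|\mathbf W\mathbf F^l\mathbf W^{-1}\|\le\tau e^s$. Now expand $\boldsymbol\Phi$. In a term with $i$ factors $\mathbf F^l$, these factors separate $i+1$ products covered by (A.4). Therefore

$$
\|\mathbf W\boldsymbol\Phi\mathbf W^{-1}\|\le\sum_{i=0}^n\binom ni\kappa^{i+1}\rho^{n-i}(\tau e^s)^i=\kappa(\rho+\kappa\tau e^s)^n.
$$

Finally, $\|[\boldsymbol\Phi\mathbf x]_k\|\le\|\mathbf W\boldsymbol\Phi\mathbf x\|$, and the support condition gives $\|\mathbf W\mathbf x\|\le e^{-sm}\|\mathbf x\|$. ∎

## B. Stability Analysis

### B.1. Proof of Theorem 5.5

Put $\mathbf F^l=\widehat{\mathbf A}^l-\mathbf A^l$. Applying Assumption 5.4 entrywise gives diagonal matrices $\mathbf D^l,\widehat{\mathbf D}^l$ with entries in $[\mu,1]$ such that

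$$
\mathbf x^l=C_\sigma\mathbf D^l\mathbf A^l\mathbf x^{l-1},\qquad
\hat{\mathbf x}^l-\mathbf x^l=C_\sigma\widehat{\mathbf D}^l\big(\widehat{\mathbf A}^l(\hat{\mathbf x}^{l-1}-\mathbf x^{l-1})+\mathbf F^l\mathbf x^{l-1}\big).
$$

Iterating yields the exact identity

$$
\hat{\mathbf x}^L-\mathbf x^L=C_\sigma^L\sum_{l=1}^L
\underbrace{\widehat{\mathbf D}^L\widehat{\mathbf A}^L\cdots\widehat{\mathbf A}^{l+1}\widehat{\mathbf D}^l}_{\widehat{\boldsymbol\Phi}_l}\;\mathbf F^l\;
\underbrace{\mathbf D^{l-1}\mathbf A^{l-1}\cdots\mathbf D^1\mathbf A^1}_{\boldsymbol\Phi_l}\;\mathbf x^0. \tag{B.1}
$$

(i) By Proposition 4.1, the $l$th summand has norm at most $(1+r+\tau)^{L-l}\tau(1+r)^{l-1}\|\mathbf x^0\|$. Summing this geometric series gives (4).

(ii) Multiplying block norms bounds the blocks of $\boldsymbol\Phi_l$ by the entries of $\mathbf Z^{l-1}$, and those of $\widehat{\boldsymbol\Phi}_l$ by the entries of $(\mathbf Z+\mathbf T)^{L-l}$. Theorem 4.2, applied to signals supported on one order, gives the other term in each minimum. Thus the blocks are bounded by $\boldsymbol\Gamma_{l-1}$ and $\widehat{\boldsymbol\Gamma}_{L-l}$, respectively. Substituting into (B.1) and reversing the summation index gives (5).

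(iii) The signal $\mathbf F^l\boldsymbol\Phi_l\mathbf x^0$ vanishes on orders at distance less than $m$ from $k$, and has norm at most $\tau(1+r)^{l-1}\|\mathbf x^0\|$. Apply Theorem 4.2 to $\widehat{\boldsymbol\Phi}_l$ and use $1+r\le\rho(s)$. Block $k$ of each summand then has norm at most

$$
\kappa\tau(\rho(s)+\kappa\tau e^s)^{L-1}e^{-sm}\|\mathbf x^0\|.
$$

Summing over $l$ and taking the infimum over $s$ gives (6). ∎

## C. Optimality

### C.1. Proof of Theorem 6.1

Choose $j$ with $\|\bar{\mathbf B}_j\|=r$, and unit singular vectors with $\bar{\mathbf B}_j\mathbf v=r\mathbf u$ and $\bar{\mathbf B}_j^\top\mathbf u=r\mathbf v$. Then $\bar{\mathbf B}_{j-1}\mathbf u=\mathbf 0$ and $\bar{\mathbf B}_{j+1}^\top\mathbf v=\mathbf 0$.

Let $\mathbf x^0$ equal $\mathbf u$ on order $j-1$, $\mathbf v$ on order $j$, and zero elsewhere. With identity SCFs, it is an eigenvector of the layer matrix with eigenvalue $1+r$. After the $(j,\tau/r)$-reweighting, it is an eigenvector with eigenvalue $1+r+\tau$. Since $\sigma$ is linear, equality holds in (4). ∎

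### C.2. A Reverse Chernoff Bound

The proof of Theorem 6.2 reduces the network to a random walk. We will estimate that walk with the following lemma, which combines Cramér's exponential tilting with a standard hybrid argument.

**Lemma C.1.** *Let $Y_1,\dots,Y_m\ge0$ be finite i.i.d. random variables with $\mathbb P(Y_1=0)=p_0>0$. Put $\Sigma=\sum_iY_i$, $\varphi(\lambda)=\mathbb Ee^{-\lambda Y_1}$ and $I(x)=\inf_{\lambda\ge0}e^{\lambda x}\varphi(\lambda)^m$. For every real $x\ge0$,*

$$
\mathbb P(\Sigma\le x)\ge\frac{p_0}{4m}I(x),\qquad
\mathbb E(x+1-\Sigma)_+\ge\frac{p_0^2(x+m)}{4m^2}I(x).
$$

*Proof.* Note that $I\le1$ and $\varphi\ge p_0$. The first claim is clear if $\mathbb P(\Sigma\le x)\ge1/2$, so assume otherwise.

Let $\mathbb Q_\lambda$ reweight each variable by $e^{-\lambda Y_i}/\varphi(\lambda)$. The probability $\mathbb Q_\lambda(\Sigma\le x)$ is continuous in $\lambda$ and tends to one as $\lambda\to\infty$. Fix $\lambda$ at which it equals $1/2$, and write $\mathbb Q=\mathbb Q_\lambda$.

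Under $\mathbb Q$, take independent copies $Y_i'$ and set

$$
\Sigma_i=Y_1'+\dots+Y_i'+Y_{i+1}+\dots+Y_m.
$$

The event $\Sigma_0\le x<\Sigma_m$ has probability $1/4$. On this event, some $i$ satisfies $\Sigma_{i-1}\le x<\Sigma_i\le\Sigma_{i-1}+Y_i'$. Now $\Sigma_{i-1}$ has the law of $\Sigma$ and is independent of $Y_i'$. Also, $\mathbb Q(Y_i'>y)\le e^{-\lambda y}/p_0$. A union bound gives

$$
\frac14\le\frac m{p_0}\,\mathbb E_{\mathbb Q}\big[e^{-\lambda(x-\Sigma)}\mathbf 1_{\Sigma\le x}\big]
=\frac m{p_0}\,\frac{\mathbb P(\Sigma\le x)}{e^{\lambda x}\varphi(\lambda)^m},
$$

which proves the first claim.

For the second claim, let $x'=x(1-1/m)$. For every $\lambda\ge0$,

$$
e^{\lambda x'}\varphi^m=(e^{\lambda x}\varphi^m)^{1-1/m}\varphi\ge p_0I(x),
$$

so $I(x')\ge p_0I(x)$. On the event $\Sigma\le x'$, we have $x+1-\Sigma\ge(x+m)/m$. The first claim, applied at $x'$, finishes the proof. ∎

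### C.3. Proof of Theorem 6.2

**Step I: The complex.** Choose $t$ with $K\le2^t<2K$. The node set is $\{o\}\cup\mathbb F_2^t$, and the simplices are all nonempty subsets with at most $K+1$ nodes. For a positive unit vector $\mathbf v$ indexed by the nodes, give the simplex $\varsigma$ the weight $\prod_{z\in\varsigma}(rv_z)^2$.

Identify signals of order $i$ with the exterior power $\Lambda^{i+1}\mathbb R^{2^t+1}$. Then

$$
\bar{\mathbf B}_i^\top\mathbf x=r\,\mathbf v\wedge\mathbf x,
$$

and $\bar{\mathbf B}_i$ is $r$ times contraction with $\mathbf v$. In particular, $\|\bar{\mathbf B}_i\|\le r$.

For $\alpha\in\mathbb F_2^t$, define $\mathbf w_\alpha(z)=2^{-t/2}(-1)^{\alpha\cdot z}$ on $\mathbb F_2^t$ and $\mathbf w_\alpha(o)=0$. These vectors and the coordinate vector $\mathbf e_o$ are orthonormal.

The formulas for $\bar{\mathbf B}_i$ define both networks for every unit vector $\mathbf v$, and the outputs are continuous in $\mathbf v$. Since $\mathbf w_0$ is a limit of positive unit vectors, it suffices to prove (7) with strict inequality at $\mathbf v=\mathbf w_0$.

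We define unit signals $\mathbf c_i$ and $\mathbf g_i$ of order $i$ recursively, starting from $\mathbf c_0=\mathbf e_o$. For $1\le i\le K$, put $\mathbf g_i=\mathbf w_0\wedge\mathbf c_{i-1}$. Inductively,

$$
\mathbf g_i=\mathbf w_{\alpha_1}\wedge\dots\wedge\mathbf w_{\alpha_i}\wedge\mathbf e_o
$$

with distinct indices and $\alpha_1=0$. If $i<K$, choose $\alpha\notin\{\alpha_1,\dots,\alpha_i\}$ and put

$$
\mathbf c_i=\mathbf w_{\alpha+\alpha_1}\wedge\dots\wedge\mathbf w_{\alpha+\alpha_i}\wedge\mathbf e_o.
$$

The new indices are distinct and nonzero. Hence the recursion continues, $\mathbf c_i\perp\mathbf g_i$, and

$$
\bar{\mathbf B}_i^\top\mathbf c_{i-1}=r\mathbf g_i,\quad
\bar{\mathbf B}_i\mathbf g_i=r\mathbf c_{i-1},\quad
\bar{\mathbf B}_{i+1}^\top\mathbf g_i=\mathbf 0,\quad
\bar{\mathbf B}_{i-1}\mathbf c_{i-1}=\mathbf 0. \tag{C.1}
$$

Both $\mathbf g_i$ and $\mathbf c_i$ vanish on simplices that omit $o$. On a simplex $\varsigma\ni o$, their entries are determinants that differ by the factor $\prod_{z\in\varsigma\setminus\{o\}}(-1)^{\alpha\cdot z}$. Therefore

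$$
|\mathbf g_i|=|\mathbf c_i|\quad\text{entrywise},\qquad 1\le i<K. \tag{C.2}
$$

**Step II: Reduction to a path.** Let $N=2m+2$ and consider the orthonormal sequence

$$
(\mathbf f_1,\dots,\mathbf f_N)=
\begin{cases}
(\mathbf c_{j-1},\mathbf g_j,\mathbf c_j,\dots,\mathbf c_{k-1},\mathbf g_k),&k=j+m,\\
(\mathbf g_j,\mathbf c_{j-1},\mathbf g_{j-1},\dots,\mathbf g_{k+1},\mathbf c_k),&k=j-1-m.
\end{cases}
$$

The vectors $\mathbf f_1,\mathbf f_3,\dots,\mathbf f_{N-1},\mathbf f_N$ have distinct orders, so we can orient the simplices to make them all entrywise nonnegative. Nodes need no reorientation, because $\mathbf c_0\ge0$. Reorientation preserves (C.1) and (C.2).

From now on we use coordinates with respect to the $\mathbf f_i$. Let $\mathsf S_1$ exchange coordinates $2i-1$ and $2i$ for $1\le i\le m+1$. Let $\mathsf S_2$ exchange $2i$ and $2i+1$ for $1\le i\le m$, and fix $1$ and $N$.

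In every layer take $\mathbf H_k=(1-\eta)\mathbf I$ with $0<\eta<1$, and let all other SCFs be the identity. By (C.1), both layer matrices preserve the span of the $\mathbf f_i$. They act on it as

$$
\mathsf A_\eta=\mathsf I+r\mathsf S_1-\eta\,e_Ne_N^\top,\qquad
\widehat{\mathsf A}_\eta=\mathsf A_\eta+r\epsilon\,\mathsf E,\qquad
\mathsf E=e_1e_2^\top+e_2e_1^\top.
$$

Next consider the open cone

$$
\mathcal K=\{y>0:\ y_{2i}>y_{2i+1}\text{ for }1\le i\le m\}.
$$

For $y\in\mathcal K$, (C.2) and $\mathbf f_{2i+1}\ge0$ give the entrywise identity

$$
|y_{2i}\mathbf f_{2i}+y_{2i+1}\mathbf f_{2i+1}|=y_{2i}\mathbf f_{2i+1}+y_{2i+1}\mathbf f_{2i}.
$$

Since $\sigma(x)=ax+b|x|$, the nonlinearity acts on $\mathcal K$ as the matrix $\mathsf Q=a\mathsf I+b\mathsf S_2$.

**Step III: The input.** For $0\le\eta<1$, the nonnegative matrix $\mathsf A_\eta\mathsf Q$ dominates positive multiples of $\mathsf S_2$ and $\mathsf S_1\mathsf S_2$. These permutations generate a transitive group, so the matrix is irreducible. Let $y>0$ be its Perron vector and $\lambda_\eta$ its Perron eigenvalue. Scale $y$ so that the input $x^0=\mathsf Qy$ has norm one.

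Let $\eta>0$. Summing all coordinates of $\mathsf A_\eta\mathsf Qy=\lambda_\eta y$ shows that $\lambda_\eta<1+r$. Summing only the first $2i$ coordinates, for $i\le m$, gives

$$
(1+r)\,b\,(y_{2i}-y_{2i+1})=(1+r-\lambda_\eta)(y_1+\dots+y_{2i})>0.
$$

Thus $y\in\mathcal K$, and the argument of $\sigma$ in layer $l$ is $\lambda_\eta^ly\in\mathcal K$. For small $\epsilon$, the $L$ perturbed arguments also lie in the open set $\mathcal K$. The two outputs are then $(\mathsf Q\mathsf A_\eta)^Lx^0$ and $(\mathsf Q\widehat{\mathsf A}_\eta)^Lx^0$.

Expand their difference in powers of $\epsilon$. Every term is nonnegative, so keeping the linear terms and coordinate $N$ gives

$$
\|\hat{\mathbf x}_k^L-\mathbf x_k^L\|\ge\tau\,\Psi(\eta),\qquad
\Psi(\eta)=\sum_{n=0}^{L-1}\lambda_\eta^{L-1-n}\big[(\mathsf Q\mathsf A_\eta)^n\mathsf Q\mathsf Ex^0\big]_N. \tag{C.3}
$$

The Perron eigenvalue is simple, so $\Psi$ is continuous at $\eta=0$. At that point $\lambda_0=1+r$ and $x^0=\mathbf 1/\sqrt N$. Since $\mathsf Q(e_1+e_2)\ge be_3$,

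$$
\Psi(0)\ge\frac{b(1+r)^{L-1}}{\sqrt N}\sum_{n<L}[\mathsf P^n]_{N,3},\qquad
\mathsf P=\mathsf Q\,\frac{\mathsf I+r\mathsf S_1}{1+r}. \tag{C.4}
$$

**Step IV: The random walk.** The matrix $\mathsf P$ is doubly stochastic. One step of its Markov chain applies $\mathsf S_1$ with probability $r/(1+r)$, and then applies $\mathsf S_2$ independently with probability $b$.

Let $\zeta$ be the hitting time of $N$. Let $V_u(i)=\sum_{n<u}[\mathsf P^n]_{N,i}$ be the expected number of visits to $N$ before time $u$, starting from $i$. The strong Markov property gives

$$
V_u(i)=\mathbb E_i\,V_{(u-\zeta)_+}(N)\le V_u(N).
$$

Since $\sum_iV_u(i)=u$, we get $V_u(N)\ge u/N$. Consequently,

$$
V_L(3)\ge\frac{\mathbb E_3(L-\zeta)_+}N. \tag{C.5}
$$

To estimate $\zeta$, run the same walk $(X_n)$ on $\mathbb Z$ from $X_0=3$, using the exchanges $2i-1\leftrightarrow2i$ and $2i\leftrightarrow2i+1$ for all integers $i$. The reflections $z\mapsto1-z$ and $z\mapsto2N+1-z$ commute with both exchanges. Folding by these reflections recovers the finite chain and identifies $N+1=2m+3$ with $N$. Hence $\zeta$ is at most the time at which $X_n$ first reaches $2m+3$.

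The walk moves by at most one in each half-step, and it enters an odd site from below only in the second half of a step. The time to reach $2m+3$ is therefore a sum $\zeta_1+\dots+\zeta_m$ of i.i.d. copies of the passage time from $3$ to $5$. Moreover,

$$
p_0:=\mathbb P(\zeta_1=1)=\frac{br}{1+r}.
$$

Fix $s>0$, and let $\pi$ be a positive Perron vector of $\mathsf G(s)\mathsf D$. Put $h(2i)=\pi_1e^{si}$ and $h(2i+1)=\pi_2e^{si}$. On functions of this form, $a\mathsf I+b\mathsf S_2$ acts on the two coefficients as $\mathsf D$, and $\mathsf I+r\mathsf S_1$ acts as $\mathsf G(s)$. It follows that $h(X_n)\bar\rho^{-n}$ is a martingale, where $\bar\rho=\rho(s)/(1+r)>1$.

This martingale is bounded up to time $\zeta_1$, and it tends to zero on $\{\zeta_1=\infty\}$. Optional stopping gives

$$
\mathbb E\,\bar\rho^{-\zeta_1}=\frac{h(3)}{h(5)}=e^{-s}.
$$

Letting $s\to0$ shows that $\zeta_1$ is almost surely finite.

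Apply Lemma C.1 with $Y_i=\zeta_i-1$ and $x=L-1-m$. As $s$ ranges over $[0,\infty)$, so does $\lambda=\log\bar\rho$. Thus $I(x)=\gamma_{L-1}(m)/(1+r)^{L-1}$, which is positive since $I(x)\ge p_0^m$. We obtain

$$
\mathbb E_3(L-\zeta)_+\ge\frac{p_0^2(L-1)}{4m^2}\,\frac{\gamma_{L-1}(m)}{(1+r)^{L-1}}. \tag{C.6}
$$

Combining (C.4)–(C.6) with $L-1\ge L/2$ and $N=2(m+1)$ yields

$$
\Psi(0)\ge\frac{b\,p_0^2}{16\sqrt2\,(m+1)^{7/2}}\,L\,\gamma_{L-1}(m).
$$

Since $16\sqrt2<23$, we can fix $\eta>0$ so small that (C.3) gives (7) with strict inequality for every sufficiently small $\epsilon$. For each such $\epsilon$, replace $\mathbf w_0$ by a sufficiently close positive unit vector $\mathbf v$, keeping the orientations, filters and input. This gives the required weighted SC. ∎
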